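# The Price of Decomposability: Exponential Lower Bounds for Exact Rule Learning with Example-independent Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The FastLAS system lets a user steer Inductive Logic Programming by supplying a *decomposable* scoring function, which scores a hypothesis by adding up the scores of its rules. We ask how far such a function can reduce the number of examples needed to learn a policy exactly, when the examples are chosen by a teacher who knows both the policy and the function. We consider propositional rules with negation over $d$ attributes, and scores that do not depend on the examples. A non-decomposable scoring function can identify every policy with at most $d^2$ rules from $O(d^3\log d)$ examples. We prove that every decomposable one, even with negative rule scores, needs $2^{\Omega(\sqrt d)}$ examples for some such policy. If deleting a body literal never raises the score of a rule, as with the usual length bias, the bound becomes $2^{\Omega(d)}$, which is optimal up to the constant in the exponent. No complexity assumptions are used.

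## Introduction

A task in Inductive Logic Programming (ILP) (Muggleton 1991) usually has many solutions, and the bias that chooses between them determines how much data is needed. FastLAS (Law et al. 2020) makes this bias an input. Its authors define a general notion of scoring function, and give an algorithm for the *decomposable* ones, which are sums of scores of individual rules. They propose two extensions of this class: non-decomposable functions, and negative rule scores.

Decomposability was introduced for a computational reason, as it allows rules to be optimised separately. This paper shows that it also has a cost in data. In access control, the motivating application of FastLAS, one wrongly decided request can matter, so we ask for the target policy to be learned exactly. We give the learner the most favourable source of examples: a teacher who knows the target and the scoring function, and who chooses every example and its penalty. The scoring function may depend arbitrarily on the language, but not on the examples.

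The table gives the worst-case number of examples needed for propositional policies with $d$ attributes and at most $d^2$ rules, using the *best* scoring function in each class. A decomposable function is *monotone* if a subrule never scores more than the rule it comes from.

| Example-independent scoring functions | Examples needed | |
|---|---|---|
| Unrestricted | $O(d^3\log d)$ | Theorem 1 |
| Decomposable and monotone | $2^{\Theta(d)}$ | Theorem 2 |
| Decomposable, arbitrary real rule scores | $2^{\Omega(\sqrt d)}$ | Theorem 3 |

The first row follows from a standard halving argument. The other two are our contribution. They show that, in this setting, negative scores cannot remove the exponential cost, whereas non-decomposable scores can. Under any monotone score, the teacher must sometimes supply a constant power of the whole truth table. The bounds concern the optimal solutions themselves, so they apply to every system that optimises these scores.

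The main difficulty is that the $3^d$ rule scores are arbitrary. They may be nearly equal, or so far apart that they impose a lexicographic order, and the hard policy must be built from them.

We begin with notation, followed by the teaching model and the upper bound. We then prove the lower bounds, and close with related work and open questions.

## Background

We use a propositional fragment of the tasks of (Law et al. 2020). The background knowledge is empty. The mode bias allows the head `accept` and the body literals $\mathtt{a}_i$ and $\mathtt{not}\ \mathtt{a}_i$ for $i\in[d]=\{1,\dots,d\}$. A *hypothesis* $H$ is a set of such rules, and its length $\mathcal S_{len}(H)$ is its total number of head and body literals.

A *context* is a set of facts $\mathtt a_i$, which we identify with a point of $\{0,1\}^d$. An *example* consists of a context, a label saying whether `accept` must or must not be derived, and a penalty, which is a positive integer or $\infty$. A hypothesis *covers* the example if it gives the context that label. An *inductive solution* covers all examples with infinite penalty, and $\mathcal S_{pen}$ is the total penalty of the uncovered examples. Given a real-valued scoring function $\mathcal S$, an inductive solution is *optimal* if it minimises $\mathcal S+\mathcal S_{pen}$.

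### Policies and Cubes

A *policy* is a subset of $\{0,1\}^d$. A hypothesis $H$ *defines* the policy $[H]$ of contexts in which it derives `accept`. A *cube* is a non-empty subset of $\{0,1\}^d$ obtained by fixing some coordinates. Rules with consistent bodies correspond one-to-one with cubes, and subrules correspond to larger cubes. Rules with inconsistent bodies never fire. They have no effect on which policies are optimal under the scoring functions below, so we omit them. A hypothesis is then a set of cubes, and $[H]$ is their union.

The complement of a set defined by a CNF with $K$ clauses is a union of at most $K$ cubes. If two sets have CNFs with $K$ and $K'$ clauses, their union has one with $KK'$ clauses.

### Codes and Shattering

The proofs use two classical results.

**Fact 1** (Gallager 1963). *There is a constant $\delta>0$ such that, for every sufficiently large multiple $r$ of 6, some linear code $\Gamma_r\subseteq\mathbb F_2^r$ is defined by $r/2$ parity checks on six coordinates each, and every non-zero codeword has at least $\delta r$ ones.*

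Thus $\Gamma_r$ has a CNF with $16r$ clauses. As its dimension is at least $r/2$, for any set of fewer than $r/2$ coordinates there is a non-zero codeword that vanishes on that set.

**Fact 2** (Sauer 1972; Shelah 1972). *If $\mathcal F$ is a family of more than $\sum_{j<k}\binom nj$ subsets of $[n]$, there is a $k$-element set $Y\subseteq[n]$ such that every subset of $Y$ equals $A\cap Y$ for some $A\in\mathcal F$.*

We also use the entropy estimate $\sum_{j\le n/100}\binom nj\le 2^{0.081n}$.

## Teaching with Scoring Functions

This section defines the quantity that we bound, and shows that it is small when decomposability is not required.

**Definition 1.** *A set of examples* teaches *a policy $f$ w.r.t. $\mathcal S$ iff the task has an inductive solution and every optimal solution defines $f$.*

We require every optimal solution to be correct because FastLAS may return any of them. A tie-break that is itself a sum of rule scores can be absorbed into $\mathcal S$ as a small perturbation.

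**Definition 2.** *A scoring function is* example-independent *iff its value depends only on the hypothesis and the mode bias. A* weighting *is a function $w$ from cubes to $\mathbb R$, extended to hypotheses by $w(H)=\sum_{C\in H}w(C)$. It is* monotone *iff $C\supseteq C'$ implies $w(C)\le w(C')$.*

Weightings are exactly the decomposable, example-independent scoring functions, with negative values allowed. They include $\mathcal S_{len}$ and the function $\mathcal S_{uni}$ of (Law et al. 2020), which gives every rule the score $-1$. Both are monotone. They also include that paper's ASP-defined functions $\mathcal S[P]$, whenever $P$ is fixed before the examples are chosen. They do not include its coverage-based functions $\mathcal S_{cov}$ and $\mathcal S_{UF_1}$.

Some limit on the use of examples is needed for decomposability to be a restriction at all. Otherwise a rule score could run an arbitrary learner on the task, and assign $-1$ to the rules it returns and a large value to all others.

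**Example 1.** Let $d=2$, and let $f$ be defined by `accept :- a1, a2`. Using infinite penalties, $f$ is taught w.r.t. $\mathcal S_{len}$ by the accepted context $11$ and the rejected contexts $10$ and $01$. Under the weighting $w(C)=|C|$, which favours specific rules, the context $11$ is enough. The choice of weighting can therefore save examples.

Theorem 1 shows that a single scoring function can make all short programs easy to teach. Its proof is the weighted halving argument (Littlestone 1988; Littlestone and Warmuth 1994).

**Theorem 1.** *For each $d$ there is a non-negative, example-independent scoring function $\mathcal S^*$ w.r.t. which every policy $[H]$ is taught by at most $(\mathcal S_{len}(H)+1)\log_2(2d+2)$ examples.*

*Proof.* Let $\ell(f)$ be the least length of a hypothesis defining $f$, and put $\pi(f)=(2d+2)^{-\ell(f)-1}$. Encode a hypothesis by writing each body followed by a separator, with a stop symbol at the end. This code is prefix-free over $2d+2$ symbols, so $\sum_f\pi(f)\le1$.

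List the contexts as $x_1,\dots,x_{2^d}$. Let $V_t(f)$ be the set of policies that agree with $f$ on $x_1,\dots,x_{t-1}$. The *default* label of $x_t$ is the label with the larger $\pi$-mass in $V_t(f)$, with ties going to rejection. Let $\Delta(f)$ be the set of $t$ at which $f$ departs from the default. Each departure at least halves the mass of $V_t(f)$, so $|\Delta(f)|\le\log_2(1/\pi(f))$.

Define $\mathcal S^*(H)=\sum_{t\in\Delta([H])}2^{-t}$. To teach $f$, present the $x_t$ with $t\in\Delta(f)$, labelled by $f$ and with infinite penalties. Let $g\ne f$ agree with these examples, and let $t$ be the first index at which $g$ and $f$ differ. Then $t\notin\Delta(f)$, so $t\in\Delta(g)$, and the two sets coincide below $t$. Hence $g$ has a strictly higher score. $\square$

For the lower bounds we need a version of teaching in which some contexts are left unconstrained.

**Definition 3.** *A* specification *is a pair $(P,N)$ of disjoint sets of contexts. A hypothesis $H$* satisfies *it iff $P\subseteq[H]$ and $N\cap[H]=\emptyset$. Given a weighting $w$, let $W(P,N)$ be the least weight of such a hypothesis, and call those attaining it* cheapest. *A set $X\subseteq P\cup N$ is a* teaching set *iff every $H$ that satisfies $(P\cap X,N\cap X)$ and has $w(H)\le W(P,N)$ also satisfies $(P,N)$.*

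We identify a policy $f$ with the specification $(f,\{0,1\}^d\setminus f)$, and write $\tau_w(f)$ for the size of its smallest teaching set. Proposition 1 shows that finite penalties and mislabelled examples give the teacher no extra power.

**Proposition 1.** *The least number of examples that teach $f$ w.r.t. a weighting $w$ is $\tau_w(f)$.*

*Proof.* Label a teaching set by $f$ and use infinite penalties. Every optimal solution has weight at most $W(f)$, and so defines $f$.

Conversely, let $X$ be the set of contexts of some examples that teach $f$, and let $H^*$ be an optimal solution. Suppose that $H$ agrees with $f$ on $X$ and $w(H)\le W(f)$. Then $H$ covers the same examples as $H^*$, and $w(H)\le w(H^*)$. So $H$ is optimal and defines $f$. $\square$

**Lemma 1.** *Let $w$ be a (strictly) positive weighting and $X$ a teaching set for $(P,N)$. Then (i) every $H$ satisfying $(P\cap X,N\cap X)$ has $w(H)\ge W(P,N)$; and (ii) every cheapest hypothesis for $(P,N)$ has at most $|X|$ cubes.*

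*Proof.* A hypothesis violating (i) would satisfy $(P,N)$ at less than the least weight. By (i), deleting any cube from a cheapest hypothesis uncovers a point of $P\cap X$. These points are distinct for distinct cubes, which gives (ii). $\square$

## Lower Bounds

The argument has three parts. We first show that a weighting that can teach small policies can also teach specifications with short descriptions. We then construct hard specifications for monotone weightings, and finally for arbitrary weightings. Throughout, $d$ is sufficiently large and $n=3\lfloor d/300\rfloor$.

### From Policies to Specifications

**Definition 4.** *A specification $(P,N)$ on $\{0,1\}^n$ is* simple *iff $N$ and $P\cup N$ each have a CNF with at most $K=100n^2$ clauses.*

We cannot just accept the unconstrained contexts, because the teacher could then use them as examples. Instead, we place the specification in one slice of a larger space, and stretch each cube of unconstrained contexts in its own direction. The learner has to pay for the stretched cubes separately, after which those contexts cost nothing.

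**Proposition 2.** *Let $w$ be a weighting on $\{0,1\}^d$ and $1\le m\le2^n$. Suppose that $\tau_w(f)\le m$ for every policy $f$ defined by at most $d^2$ rules. Then there is a positive weighting $w'$ on $\{0,1\}^n$ under which every simple specification has a teaching set of size at most $m$. If $w$ is monotone, so is $w'$.*

*Proof.* **Step 1: removing non-positive weights.** Let $X_0$ be a teaching set for the empty policy with $|X_0|\le m$. As $W(\emptyset)=0$, every cube disjoint from $X_0$ has positive weight. Some assignment to the first $n+1$ coordinates does not occur in $X_0$. Fixing it, and some further coordinates, gives a cube $\Omega$ of dimension $97n$ whose subcubes all have positive weight.

If $X$ is a teaching set for $f\subseteq\Omega$, then $X\cap\Omega$ is a teaching set for $f$ in the space $\Omega$. We therefore work inside $\Omega$, and write its points as $(y,z)$ with $y\in\{0,1\}^n$ and $z\in\{0,1\}^{96n}$. For every cube $D\subseteq\Omega$, fix a teaching set of size at most $m$ for the policy $D$. Call those of its points that lie in $D$ the *marks* of $D$.

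**Step 2: choosing a slice.** Choose $A_1,\dots,A_K\subseteq[96n]$ with $|A_i\setminus A_j|\ge12n$ for all $i\ne j$. Such sets exist, as uniformly random sets fail with probability at most $K^2e^{-3n}<1$ by Hoeffding's inequality. Given $z_0\in\{0,1\}^{96n}$, let $Z_i$ be the cube of vectors that agree with $z_0$ outside $A_i$. We claim that some $z_0$ has the following property.

> $(\ast)$ For every cube $C\subseteq\{0,1\}^n$, all $i\ne j$ and every mark $(y,z)$ of $C\times Z_i$, we have $z\notin Z_j$.

Choose $z_0$ uniformly. Conditioning on its coordinates outside $A_i$ determines $C\times Z_i$ and its marks. For a given mark, $z\in Z_j$ requires $z_0$ to agree with $z$ on $A_i\setminus A_j$, which has probability at most $2^{-12n}$. So $(\ast)$ fails with probability at most $3^nK^2m2^{-12n}<1$.

Fix such a $z_0$ and put $w'(C)=w(C\times\{z_0\})$. This weighting is positive, and it inherits monotonicity. Write $W'$ for the least weights under $w'$.

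**Step 3: separating the costs.** Let $(P,N)$ be simple. Write the complement $G$ of $P\cup N$ as a union of cubes $C_1,\dots,C_t$ with $t\le K$. Put $D_i=C_i\times Z_i$ and

$$F=\big((P\cup G)\times\{z_0\}\big)\cup D_1\cup\dots\cup D_t .$$

As $P\cup G$ is the complement of $N$, the policy $F$ is a union of at most $2K\le d^2$ cubes.

We claim that a cube $Q\subseteq F$ containing a mark $(y,z)$ of $D_i$ lies inside $D_i$. By $(\ast)$, for each $j\neq i$ the vector $z$ differs from $z_0$ somewhere in $A_i\setminus A_j$. Flipping a coordinate of $z$ outside $A_i$ therefore gives a vector in none of $Z_1,\dots,Z_K$, and hence a point outside $F$. So $Q$ fixes all these coordinates. Moreover, $(y',z)\in F$ only if $y'\in C_i$. This proves the claim.

Let $H$ be cheapest for $F$. For $1\le i\le t$, let $H_i$ consist of its cubes that contain a mark of $D_i$. These lie inside $D_i$ and cover all its marks, so $w(H_i)\ge W(D_i)$ by Lemma 1(i).

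Let $H_0$ consist of the cubes of $H$ that intersect $P\times\{z_0\}$. For $y\in P$, we have $(y,z)\in F$ only if $z=z_0$, so these cubes lie in the slice $z=z_0$. Their $y$-parts satisfy $(P,N)$, so $w(H_0)\ge W'(P,N)$.

By $(\ast)$, a mark of $D_i$ lies neither in the slice nor in any other $D_j$. Hence $H_0,\dots,H_t$ are pairwise disjoint, and

$$W(F)\ \ge\ W'(P,N)+\sum_{i=1}^tW(D_i).\tag{1}$$

**Step 4: extracting a teaching set.** Let $X$ be a teaching set for $F$ with $|X|\le m$, and put $X'=\{y\in P\cup N:(y,z_0)\in X\}$. Suppose that $H'$ satisfies $(P\cap X',N\cap X')$ and $w'(H')\le W'(P,N)$. Place $H'$ in the slice, and add a cheapest hypothesis for each $D_i$.

The resulting hypothesis agrees with $F$ outside the slice and accepts $[H']\cup G$ within it, so it agrees with $F$ on $X$. By (1), its weight is at most $W(F)$. It therefore defines $F$. Hence $[H']\cup G=P\cup G$, and $H'$ satisfies $(P,N)$. $\square$

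### Monotone Scoring Functions

We first show that small teaching sets force exponentially many rules to have nearly the same score. We then use these near-ties to build a specification with no small teaching set.

Let $r=n/3$, and divide the variables into blocks $(y_{i,0},y_{i,1},y_{i,2})$ for $i\in[r]$. For $c\in\mathbb Z_3^r$, let $C_c$ be the cube that fixes $y_{i,c_i}=0$ for all $i$. For $b\in\mathbb Z_3^r$, let $p_b$ be the point whose ones are exactly the $y_{i,b_i}$. Thus $p_b\in C_c$ iff $b_i\ne c_i$ for all $i$. Define

$$\mu(b)=\min\{w(C_c):p_b\in C_c\}.$$

**Example 2.** Let $r=1$, and let $C_0,C_1,C_2$ have weights $1,10,100$. Then $\mu(0)=10$ and $\mu(1)=\mu(2)=1$. The most expensive cube is never the best choice for a point. Lemma 2 shows that this effect multiplies across blocks, whatever the weights.

**Lemma 2.** *For any weighting, $\mu$ takes at most $2^r$ distinct values.*

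*Proof.* For $\beta\in\mathbb Z_3$, let $u_\beta:\mathbb Z_3\to\mathbb R$ take the values $0,1,-1$ at $\beta,\beta+1,\beta+2$. These functions lie in the two-dimensional space of functions with sum zero. So the functions $v_b(c)=\prod_iu_{b_i}(c_i)$ lie in a space of dimension $2^r$. Note that $v_b(c)\ne0$ iff $p_b\in C_c$.

Suppose that $\mu(b^1)<\dots<\mu(b^t)$, and let $c^j$ attain $\mu(b^j)$. Then $v_{b^j}(c^j)\ne0$. For $l>j$ we have $v_{b^l}(c^j)=0$, since otherwise $\mu(b^l)\le\mu(b^j)$. The $v_{b^j}$ are therefore linearly independent, and $t\le2^r$. $\square$

**Lemma 3.** *Let $w$ be a positive monotone weighting on $\{0,1\}^n$ under which every simple specification has a teaching set of size at most $m$, where $1\le m\le2^{r/100}$. Then, for some $\omega>0$, at least $1.3^r$ of the cubes $C_c$ have weight in $[\omega,2\omega]$.*

*Proof.* Fix $a\in\mathbb Z_3^r$. Let $P_a=\{p_b:b_i\ne a_i\text{ for all }i\}$. Let $N_a$ be defined by the clause $\bigvee_iy_{i,a_i}$ and the $2r$ implications $y_{i,a_i}\to y_{i,j}$ with $j\neq a_i$. These sets are disjoint and $P_a$ has a CNF with $3r$ clauses, so $(P_a,N_a)$ is simple. Let $X$ be a teaching set for it with $|X|\le m$.

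Every point of $N_a$ has a block equal to $111$, so every $C_c$ avoids $N_a$. Conversely, let $Q$ be a cube that contains a point $p\in P_a$ and avoids $N_a$. Setting any one block of $p$ to $111$ gives a point of $N_a$. So $Q$ fixes some variable of every block to 0, which means that it lies inside some $C_c$.

Every cube of a cheapest hypothesis intersects $P_a$, since weights are positive. By monotonicity, some cheapest hypothesis $H$ therefore consists of cubes $C_c$. By Lemma 1(ii), one of them contains at least a $1/m$ fraction of $P_a$. The fraction contained in $C_c$ is exactly $2^{-\mathrm{dist}(a,c)}$, where dist is Hamming distance. So this $c$ has $\mathrm{dist}(a,c)\le r/100$.

Remove $C_c$ from $H$ and, for each $p_b\in X\cap C_c$, add a cube attaining $\mu(b)$. The result satisfies $(P_a\cap X,N_a\cap X)$, so Lemma 1(i) gives $w(C_c)\le\sum_{p_b\in X\cap C_c}\mu(b)$. Hence, for some $b$,

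$$\mu(b)\le w(C_c)\le m\,\mu(b).\tag{2}$$

We have shown that every $a$ is within distance $r/100$ of a vector $c$ for which (2) holds with some $b$. A ball of this radius has at most $2^{0.091r}\le1.07^r$ elements, so there are at least $(3/1.07)^r$ such vectors. By Lemma 2, their weights are covered by at most $r2^r$ intervals of the form $[\omega,2\omega]$. One interval therefore contains the weights of at least $(3/2.14)^r/r\ge1.3^r$ cubes. $\square$

Theorem 2 shows that no monotone weighting improves on listing all $2^d$ contexts by more than a constant factor in the exponent.

**Theorem 2.** *There is a constant $\gamma>0$ such that, for all sufficiently large $d$ and every monotone weighting $w$ on $\{0,1\}^d$, some policy $f$ defined by at most $d^2$ rules has $\tau_w(f)\ge2^{\gamma d}$.*

*Proof.* Let $m\ge1$ bound $\tau_w$ on these policies. We may assume that $m\le2^{r/100}$. Replace $w$ by the weighting of Proposition 2, and take the cubes given by Lemma 3.

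Let $k=6\lfloor n/600\rfloor$. Since $\sum_{j<k}\binom nj\le2^{0.243r}<1.3^r$, Fact 2 applies to the sets of variables that these cubes fix. It gives variables $v_1,\dots,v_k$ and cubes $Q_1,\dots,Q_k$ such that $Q_j$ fixes $v_j$ and no other $v_l$. Each $Q_j$ fixes variables only to 0, and has weight in $[\omega,2\omega]$.

For each non-zero $u\in\Gamma_k$, let $q_u$ be the point with $v_j=1-u_j$ for all $j$ and all other variables 0. Then $q_u\in Q_j$ iff $u_j=1$. Let $P$ be the set of these points, and let $N$ be the complement of $Q_1\cup\dots\cup Q_k$. They are disjoint and have CNFs with at most $n+16k+1$ and $k$ clauses, so $(P,N)$ is simple.

Take a cube that avoids $N$, and set its free variables to 1. The resulting point lies in some $Q_j$, and then the whole cube lies in $Q_j$. By monotonicity, some cheapest hypothesis consists of cubes $Q_j$. Fewer than $k/2$ of these cannot cover $P$, as a non-zero codeword vanishes on their indices. Hence $W(P,N)\ge k\omega/2$.

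Now let $X$ be a teaching set with $|X|\le m$. Each point of $P$ lies in at least $\delta k$ of the cubes $Q_j$, so for any subset of $P$, some $Q_j$ contains at least a $\delta$ fraction of it. Choosing greedily, we cover $P\cap X$ with at most $1+(\ln m)/\delta$ of these cubes. By Lemma 1(i),

$$k\omega/2\ \le\ 2\omega\,\big(1+(\ln m)/\delta\big).$$

So $\ln m\ge\delta(k/4-1)=\Omega(d)$. $\square$

### Arbitrary Scoring Functions

Without monotonicity, a learner may prefer small cubes, and the preceding proof does not apply. We instead build a family of specifications in which any short hypothesis can be refuted while keeping any small sample intact.

In this subsection, $r$ is the largest multiple of 6 with $r(r+2)\le n$. Arrange the variables in $r$ rows, where row $i$ has $r$ *cells* and two *flags* $s_i,t_i$.

**Definition 5.** *Row $i$ is* light *iff $s_i=t_i$ and exactly one of its cells is 1. It is* heavy *iff $s_i\ne t_i$ and its cells form a non-zero word of $\Gamma_r$. Let $U$ be the set of points in which every row is light or heavy, $(s_i\oplus t_i)_{i\in[r]}\in\Gamma_r$, and all unused variables are 0.*

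- *$P$ is the set of points of $U$ whose rows are all light, and $N^*=U\setminus P$.*
- *For a colouring $\chi$ of the cells with $r+1$ colours, $N_\chi$ is the set of points of $U$ in which every colour appears on a cell with value 1.*

A point of $P$ has only $r$ cells with value 1, so $N_\chi\subseteq N^*$. The set $U$ has a CNF with $O(r^3)=O(n^{3/2})$ clauses. Within $U$, the sets $P$ and $N_\chi$ are defined by $2r$ and $r+1$ further clauses. Hence each $(P,N_\chi)$ is simple.

**Lemma 4.** *(i) Any set of fewer than $e^{\delta^2r/2}/(r+1)$ points of $N^*$ is contained in some $N_\chi$. (ii) A cube that avoids $N^*$ contains at most a $2^{-r/2}$ fraction of $P$.*

*Proof.* (i) A point of $N^*$ has at least $\delta r$ heavy rows, and so at least $\delta^2r^2$ cells with value 1. For a uniformly random $\chi$, it lies outside $N_\chi$ with probability at most

$$(r+1)\Big(1-\frac1{r+1}\Big)^{\delta^2r^2}\le(r+1)e^{-\delta^2r/2}.$$

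The claim follows from a union bound.

(ii) Let $Q$ avoid $N^*$ and intersect $P$. Call a row *blocked* if $Q$ allows no heavy assignment to it. Suppose that fewer than $r/2$ rows are blocked, and take a non-zero codeword that vanishes on them. We can make the rows in its support heavy and the other rows light while staying inside $Q$. This gives a point of $N^*\cap Q$, a contradiction. So at least $r/2$ rows are blocked.

In a blocked row, $Q$ must fix a flag, fix a cell to 1, or fix at least $r/2$ cells to 0. Otherwise, a non-zero codeword vanishing on the fixed cells would give a heavy assignment. In each case, $Q$ allows at most half of the $2r$ light assignments to that row. As $P$ is a product over the rows, the bound follows. $\square$

**Theorem 3.** *There is a constant $\gamma>0$ such that, for all sufficiently large $d$ and every real weighting $w$ on $\{0,1\}^d$, some policy $f$ defined by at most $d^2$ rules has $\tau_w(f)\ge2^{\gamma\sqrt d}$.*

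*Proof.* Let $m\ge1$ bound $\tau_w$ on these policies. As $r=\Theta(\sqrt d)$, it suffices to derive a contradiction from the assumptions $m<2^{r/2}$ and $m+1<e^{\delta^2r/2}/(r+1)$. Replace $w$ by the weighting of Proposition 2.

Choose $\chi$ to maximise $W(P,N_\chi)$ and, subject to this, to minimise the number of cheapest hypotheses. Let $H$ be one of these hypotheses, and let $X$ be a teaching set for $(P,N_\chi)$ with $|X|\le m$. By Lemma 1(ii), $H$ covers $P$ with fewer than $2^{r/2}$ cubes. By Lemma 4(ii), it accepts some $x\in N^*$. By Lemma 4(i), there is a $\chi'$ with $(X\cap N_\chi)\cup\{x\}\subseteq N_{\chi'}$.

Let $H'$ be any cheapest hypothesis for $(P,N_{\chi'})$. It satisfies $(P\cap X,N_\chi\cap X)$, and $w(H')\le W(P,N_\chi)$ by the choice of $\chi$. As $X$ is a teaching set, $H'$ satisfies $(P,N_\chi)$. Hence $W(P,N_{\chi'})=W(P,N_\chi)$, and every cheapest hypothesis for $\chi'$ is also cheapest for $\chi$. But $H$ accepts $x$, so it does not satisfy $(P,N_{\chi'})$. Thus $\chi'$ attains the maximum with strictly fewer cheapest hypotheses, a contradiction. $\square$

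The hard policy depends on the weighting. Corollary 1 shows that the bounds persist even if the user may pick from a polynomial-size library of weightings after seeing the target.

**Corollary 1.** *Let $w_1,\dots,w_L$ be weightings on $\{0,1\}^d$, with $L\le2^{d/4}$. Some policy $f$ defined by at most $Ld^2$ rules has $\tau_{w_j}(f)\ge2^{\Omega(\sqrt d)}$ for every $j$, and $\tau_{w_j}(f)\ge2^{\Omega(d)}$ for every monotone $w_j$.*

*Proof.* Fix the first $\lfloor d/2\rfloor$ coordinates to $L$ distinct strings of even parity, giving cubes $\Omega_1,\dots,\Omega_L$. Apply Theorem 2 or 3 to $w_j$ inside $\Omega_j$ to obtain $f_j$, and let $f=\bigcup_jf_j$. Every cube inside $f$ lies in a single $\Omega_j$, so $W(f)=\sum_jW(f_j)$ under any weighting.

Let $X$ be a teaching set for $f$ under $w_j$. Suppose that a hypothesis inside $\Omega_j$ agrees with $f_j$ on $X\cap\Omega_j$ and has weight at most $W(f_j)$. Adding cheapest hypotheses for the other $f_l$ gives one that agrees with $f$ on $X$ and has weight at most $W(f)$, and therefore defines $f$. So $X\cap\Omega_j$ is a teaching set for $f_j$ in $\Omega_j$. $\square$

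## Related Work

Scoring functions and their decompositions are taken from (Law et al. 2020). That paper proves that FastLAS finds an optimal solution, and shows experimentally that the choice of score affects accuracy. It does not bound the number of examples needed. The configurable rule costs of INSPIRE (Schüller and Benz 2018) are an earlier instance of scoring rules by their syntax.

Teaching was formalised by Shinohara and Miyano (1991) and Goldman and Kearns (1995). In their model the examples must exclude every other concept in a class, so lower bounds there do not apply to a learner with a bias. Lee, Servedio, and Wan (2007) show that DNF formulas with at most $s$ terms need $O(ds)$ examples on average in that model. Balbach (2008) studies teaching a learner that prefers less complex hypotheses.

The closest model is preference-based teaching (Gao et al. 2017), of which Definition 1 is a form. There the preference order is unrestricted, so a finite class never needs more examples than the logarithm of its size (Doliwa et al. 2014). Theorem 1 is a length-sensitive version of this fact. To our knowledge, Theorems 2 and 3 are the first lower bounds that hold for every preference order that is additive over rules.

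Hellerstein and Raghavan (2005) prove superpolynomial lower bounds on the number of examples needed to certify that a function has no DNF with a given number of terms. Their bounds concern one fixed cost, the number of terms, whereas ours allow every rule its own cost.

Several of our steps adapt known ideas. The use of random terms in Lemma 4 to refute short hypotheses follows the approximate fingerprints of Angluin (1990), sharpened by Hellerstein et al. (2012). The extremal choice in Theorem 3 resembles the least-preferred-concept argument of Gao et al. (2017). Lemma 2 uses the standard linear independence method. The last step of Theorem 2 combines the greedy covering bound (Lovász 1975) with the familiar use of binary linear spaces to separate fractional and integral covers.

## Conclusion and Future Work

For exact learning of propositional policies with negation, example-independent decomposable scoring functions need exponentially many examples, while unrestricted scoring functions need polynomially many. Negative scores, example penalties and a polynomial-size library of scores do not close this gap. The results are worst-case and concern exact identification. They do not affect the usual guarantees for approximate learning with short hypotheses (Blumer et al. 1987).

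Three questions remain open. For non-monotone weightings, we have not closed the gap between $2^{\Omega(\sqrt d)}$ and $2^d$. The function $\mathcal S^*$ is not claimed to be efficiently computable, and an efficient substitute would be a natural target for a non-decomposable version of FastLAS. Finally, we do not know whether decomposable scores that depend on the examples only through coverage counts, such as $\mathcal S_{cov}$, can teach all small policies from polynomially many examples.

## References

Angluin, D. 1990. Negative results for equivalence queries. *Machine Learning* 5:121–150.

Balbach, F. J. 2008. Measuring teachability using variants of the teaching dimension. *Theoretical Computer Science* 397:94–113.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's razor. *Information Processing Letters* 24(6):377–380.

Doliwa, T.; Fan, G.; Simon, H. U.; and Zilles, S. 2014. Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research* 15:3107–3131.

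Gallager, R. G. 1963. *Low-Density Parity-Check Codes*. MIT Press.

Gao, Z.; Ries, C.; Simon, H. U.; and Zilles, S. 2017. Preference-based teaching. *Journal of Machine Learning Research* 18. arXiv:1702.02047.

Goldman, S. A., and Kearns, M. J. 1995. On the complexity of teaching. *Journal of Computer and System Sciences* 50(1):20–31.

Hellerstein, L., and Raghavan, V. 2005. Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences* 70(4):435–470.

Hellerstein, L.; Kletenik, D.; Sellie, L.; and Servedio, R. 2012. Tight bounds on proper equivalence query learning of DNF. In *COLT*. arXiv:1111.1124.

Law, M.; Russo, A.; Bertino, E.; Broda, K.; and Lobo, J. 2020. FastLAS: Scalable inductive logic programming incorporating domain-specific optimisation criteria. In *AAAI*.

Lee, H. K.; Servedio, R. A.; and Wan, A. 2007. DNF are teachable in the average case. *Machine Learning* 69:79–96.

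Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4):383–390.

Muggleton, S. 1991. Inductive logic programming. *New Generation Computing* 8(4):295–318.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13(1):145–147.

Schüller, P., and Benz, M. 2018. Best-effort inductive logic programming via fine-grained cost-based hypothesis generation. *Machine Learning* 107(7):1141–1169.

Shelah, S. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics* 41(1):247–261.

Shinohara, A., and Miyano, S. 1991. Teachability in computational learning. *New Generation Computing* 8:337–347.
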